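# Offloading the memory of parity learning from smart meters under differential privacy

Claude

*Autonomous unpublished manuscript*

**Split learning aims to move the memory cost of training from a smart meter to a server while keeping the meter's records private. However, memory savings measured in experiments do not show how much can be saved under a provable privacy guarantee. Here, we bound the saving from both sides for one-pass learning of a parity of $d$ uniform input bits. The server is honest but curious, has unlimited computing power, and its whole view must be $(1,2^{-d})$-differentially private. Without a server, this task needs $\Omega(d^2)$ bits of memory or exponentially many records. We construct a protocol, using no cryptography, that learns from $2^{o(d)}$ records with any superlinear meter memory. It does so even with noisy labels of bias $2^{-d^{0.99}}$, where a meter on its own would need more than $2^{d^{0.99}}$ bits. We also prove that every private protocol using polynomially many records needs $\Omega(d^2/\log^3d)$ bits on the meter, however large the server is.**

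Training a model can take far more memory than storing it, which is an obstacle to learning on smart meters. Li, Qin, Poor and Wang [1] address it by placing the middle layers of a forecasting network on an edge server. They report a 95.5% reduction in the meter's memory footprint at comparable accuracy, and they describe the method as privacy-enhancing because raw records stay on the meter. Transmitted activations can nevertheless reveal records [2,3]. It is therefore worth asking how far such a reduction can go when everything the server sees must satisfy differential privacy [4].

Parity learning is the standard task for which training provably needs more memory than the model. Raz [5] showed that a one-pass learner needs $\Omega(d^2)$ bits or $2^{\Omega(d)}$ records. If labels are correct with probability $(1+\gamma)/2$, it needs $\Omega(d^2/\gamma)$ bits or $2^{\Omega(d)}$ records [6]. Recent work raises this to $\Omega(d^2/\gamma^2)$ bits [7] and treats many passes [8] and quantum memory [9]. These bounds charge all storage to the learner, as do the space lower bounds for private algorithms in refs. [10,11]. They do not apply once a server supplies storage.

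A second line of work restricts what the learner may expose. Noiseless parity can be learned privately from $O(d)$ records held in secret, but needs exponentially many if each record is privatized separately [12]. Exponential lower bounds also hold for agnostic parity learning when the internal state itself must be private [13]. A meter lies between these cases. It can hide a few records, but not a training set.

This paper considers two questions. Can a server replace a meter's memory under an information-theoretic privacy guarantee? If so, what does this cost in data? For one-pass parity learning, we show that the server can replace nearly all of the memory, and that going more than a polylogarithmic factor below $d^2$ bits requires superpolynomially many records. To our knowledge, the first result is the first statistically private protocol to cross the memory barriers of refs. [5–7]. The second is, to our knowledge, the first nearly quadratic memory bound for parity that allows unlimited public storage.

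## Results

### Overall framework

A meter reads records $z_1,\dots,z_n$ once, in their stored order. Between records it keeps a secret state $S_t$ of $M$ bits, with $S_0$ fixed. While reading $z_t$, it knows $t$, can toss private coins, can compute without restriction, and can exchange finitely many bits with a server. The server has unlimited memory and computing power.

The *transcript* $\Pi$ is the server's whole view: all messages, its own coin tosses and the final output. Its part up to step $t$ is $\Pi_t$. The meter may consult the transcript at no cost. The protocol is $(\varepsilon,\delta)$-*private* if

$$
\Pr\nolimits_z[\Pi\in E]\le e^{\varepsilon}\Pr\nolimits_{z'}[\Pi\in E]+\delta \tag{1}
$$

for every set $E$ and all lists $z,z'$ that differ in one record. These lists are arbitrary and need not follow any statistical model. The server is assumed to follow the protocol.

The framework places no restriction on the architecture, the split point, the auxiliary loss or the amount of communication. It also covers several meters that read their lists one after another, since they act as one meter that sometimes erases its state.

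### Problem setup

Let $D=d+1$. A record is $z=(x,y)\in\mathbb F_2^D$, where $x$ is uniform in $\mathbb F_2^d$. The label $y$ equals $\langle\theta,x\rangle$, flipped independently with probability $(1-\gamma)/2$. The bias $\gamma\in(0,1]$ is known, and records are independent. A protocol *learns* if, for every $\theta\in\mathbb F_2^d$, it outputs $\theta$ with probability at least $0.9$.

A record and the trained model each take about $d$ bits, so any further memory is a cost of training. Throughout, $d$ is sufficiently large and $\log$ has base 2.

### Performance evaluation

Table 1 compares the three ways of training. Its last column follows from Theorems 1–3 and Proposition 4 in Methods.

**Table 1 | Records needed in one pass.** Here $a\in(0,1)$ is fixed, and private means $(1,2^{-d})$-private.

| Bias and meter memory | No server [5,6] | Server, no privacy | Server, private |
|---|---|---|---|
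| $\gamma=1$, $M=d^{2-a}$ | $2^{\Omega(d)}$ | $O(d)$ | Between $2^{\Omega(d^{a/3})}$ and $2^{O(d^a+\sqrt{d\log d})}$ |
| $\gamma=2^{-d^{0.99}}$, $M=d\log d$ | $2^{\Omega(d)}$, even with $2^{d^{0.99}}$ bits | $O(d/\gamma^2)$ | $2^{o(d)}$ |
| Any $\gamma$, $M\le0.99d$ | $2^{\Omega(d)}$ | $O(d/\gamma^2)$ | $2^{\Omega(d)}$ |

The first row shows that private offloading has its own complexity regime. For every memory exponent strictly between 1 and 2, the number of records is superpolynomial but subexponential. The second row shows that the saving in memory can be nearly exponential. The last row shows that linear memory remains necessary, so the superlinear memory in our construction is optimal up to an arbitrarily slowly growing factor.

### Sources of the saving and its cost

A sum of randomly chosen parity records is again a parity record, with more noise [14]. A meter can form such a sum in $D$ bits. Releasing it is not private, however. If all records but one lie in a small subspace, the sum can reveal the coset of the remaining record. The meter has too little memory to check for this directly.

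Our protocol lets the server perform the check. Suppose that the first $p$ coordinates of a sum are known to be well spread. Then $p+\ell$ coordinates can be released privately, provided that each record is sampled with probability well below $2^{-\ell}$. The server uses these releases to certify $p+\ell$ coordinates, and the process repeats. Since the data may change over time, a sum is released only after a test on the same stretch of records.

The lower bound has a similar recursive form. We summarize each stretch by a few sums of its records. If the transcript made those sums too predictable, an attacker could plant a hidden subspace in that stretch and recover information about one outlying record. Each doubling of the stretch uses up part of the $d$ available dimensions, so the argument rules out learning whenever there are too few doublings.

## Discussion

For parity, a provable privacy guarantee does not cap the memory reduction at any fixed percentage. The reduction has a price in data: with polynomially many records, the meter must keep nearly the $O(d^2)$ bits with which it could learn noiseless parity alone.

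The results have several limitations. First, parity is a synthetic task, and our asymptotic bounds neither confirm nor contradict the load-forecasting measurements in ref. [1]. Second, the protocol is not practical. It uses superpolynomially many records to obtain its saving, its server performs an exhaustive search, and its privacy depends on honestly reported test results. Third, the lower bound concerns one pass in a fixed order, with $\delta\le2^{-d}$. It does not cover repeated or shuffled epochs, or computational privacy obtained by encryption.

Two questions remain open. The exponents in the first row of Table 1 do not match, and we do not know whether the saving is possible with $\delta=0$.

## Methods

### Hierarchical test-and-release protocol

The protocol uses random sums as in Lyubashevsky [14], amplification by sampling [12], a uniform privacy blanket [15], and the propose-test-release principle of Dwork and Lei [16]. The new step is the recursion, in which each test makes the messages for the next test private.

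**Parameters.** Choose a number of levels $1\le J\le\sqrt{d/3}$ and a tolerance $\zeta\in(0,1/2]$. Put $\gamma_*=1$ if $\gamma=1$, and $\gamma_*=3\gamma/4$ otherwise. Define

$$
p_j=\lfloor jD/J\rfloor,\qquad \ell=\lceil D/J\rceil,\qquad G=2+\Big\lceil\frac{\ell+1}{\log(1/\zeta)}\Big\rceil,\qquad T_j=2G^{j-1},
$$

$$
N=\lceil100D\gamma_*^{-2T_J}\rceil,\qquad \Lambda=d+\ln(N/\delta),\qquad F=\lceil(\Lambda/\zeta)^4\rceil,\qquad \eta=\tfrac14\min\{\gamma,\sqrt\zeta\},
$$

$$
n_1=\lceil J2^{\ell+2}/\varepsilon+\Lambda^2F/\eta^2\rceil,\qquad n_j=n_1F^{j-1},\qquad n=Nn_J.
$$

A *level-$j$ block* consists of $n_j$ consecutive records. The list is divided into $N$ blocks of level $J$, and each block of level $j+1$ is divided into $F$ children of level $j$.

**Accumulation on the meter.** For each level-$j$ block $A$, the meter secretly draws $T_j$ records uniformly with replacement from $A$. It adds their first $p_j$ coordinates. The candidate message $Y_A$ is this sum with probability $1/2$, and a uniform vector in $\mathbb F_2^{p_j}$ otherwise.

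This takes one accumulator and one counter per level. When $r$ draws and $b$ records remain in a block, the current record receives $\operatorname{Binomial}(r,1/b)$ of the draws.

**Testing on the server.** Every level-1 block is approved. A level-$(j+1)$ block is approved if all its children $A_1,\dots,A_F$ were approved and

$$
\frac1F\sum_{r=1}^F(-1)^{\langle v,Y_{A_r}\rangle}\le\frac\zeta4
\qquad\text{for every nonzero }v\in\mathbb F_2^{p_j}. \tag{2}
$$

At the end of a block, the server announces its verdict. The meter sends $Y_A$ only if $A$ is approved. Blocks that end together are handled from the lowest level upward.

**Decoding.** The server outputs a vector $\hat\theta$ maximizing $\sum_A(-1)^{\langle(\hat\theta,1),Y_A\rangle}$, where the sum is over approved level-$J$ blocks. Ties are broken in a fixed way.

**Theorem 1. (Noiseless labels):** *Let $\gamma=1$, $0<\varepsilon\le1$, $0<\delta<1$, and let $1\le J\le\sqrt{d/3}$ be an integer. There is an $(\varepsilon,\delta)$-private one-pass protocol that learns with*

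$$
M=O(Jd),\qquad n\le\varepsilon^{-1}\,2^{d/J}\,\big(d+\log(1/\delta)\big)^{O(J)}.
$$

**Theorem 2. (Noisy labels):** *Suppose that $\gamma=2^{-o(d)}$ and $M/d\to\infty$. There is a $(1,2^{-d})$-private one-pass protocol that learns with $M$ bits of meter memory and $2^{o(d)}$ records.*

Both are proved in Supplementary Proof 1. The first row of Table 1 uses $J$ of order $\min\{d^{1-a},\sqrt{d/\log d}\}$.

### Lower bound analysis

Describing a learner's knowledge by a few linear equations goes back to Raz [5], and Vidick [9] also compares a learner with a process governed by a hidden system of equations. Our decomposition is a subspace version of the density-restoring partition in ref. [17]. With a server, counting memory states no longer bounds the number of equations, because the transcript is unlimited. We obtain that bound from privacy, through an attack at every time scale.

**Theorem 3. (Nearly quadratic memory):** *Let $\gamma=1$, and let $1\le L\le\sqrt{d/200}$ be an integer. Every $(1,2^{-d})$-private one-pass protocol that learns from at most $2^L$ records has*

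$$
M>\frac{d^2}{6400L^3}.
$$

For longer lists, an adaptation of the hybrid argument of Cheu and Ullman [13] gives a linear bound.

**Proposition 4. (Linear memory):** *For every $\gamma$, every $(1,2^{-d})$-private one-pass protocol that learns from $n$ records has $M\ge d-2\log n-4$.*

These are proved in Supplementary Proofs 2 and 3.

## Supplementary information

### Supplementary Proof 1: Theorems 1 and 2

Identify $\mathbb F_2^p$ with the vectors supported on the first $p$ coordinates. For a block $A$ and an even integer $T\ge0$, put

$$
f_A(v)=\frac1{|A|}\sum_{t\in A}(-1)^{\langle v,z_t\rangle},\qquad
\Phi_A(p,T)=\sum_{v\in\mathbb F_2^p}f_A(v)^T,
$$

with $0^0=1$. By Fourier inversion, $2^{-p}\Phi_A(p,T)$ is the probability that a sum of $T$ uniform draws from $A$ vanishes on its first $p$ coordinates. Hence

$$
\Phi_A(p_j,T)\le2^\ell\,\Phi_A(p_{j-1},T). \tag{3}
$$

Regard $Y_A$ as drawn for every block, whether or not it is sent. Given the list, these candidates are independent. For a level-$j$ block and nonzero $v\in\mathbb F_2^{p_j}$,

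$$
\mathbb E(-1)^{\langle v,Y_A\rangle}=\tfrac12f_A(v)^{T_j}. \tag{4}
$$

We use Hoeffding's inequality: an average of $r$ independent signs deviates from its mean by $\alpha$ in a given direction with probability at most $e^{-r\alpha^2/2}$. Call an event *rare* if its probability is at most $2\exp(-\Lambda^2\sqrt F/128)$. There are at most $2^DNF^J\le\exp(2\Lambda\ln F)$ pairs $(A,v)$. For large $d$, a union of one rare event per pair therefore has probability at most $e^{-\Lambda}\le\delta e^{-d}$. Note also that $F\zeta^2\ge\Lambda^2\sqrt F$ and $G\le F$.

Call a level-$j$ block *sound* if $\Phi_A(p_{j-1},T_j-2)\le2$. Every level-1 block is sound, since $p_0=0$. By (3), a sound block satisfies

$$
\Phi_A(p_j,T_j)\le\Phi_A(p_j,T_j-2)\le2^{\ell+1}. \tag{5}
$$

**A sound block hides each record.** Suppose that the level-$j$ block $A$ is sound for $z$, and that $z'$ differs from $z$ at one position of $A$. Under $z$, Fourier inversion shows that the $p_j$-coordinate prefix of a sum of $T_j-1$ draws takes any given value with probability at most

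$$
2^{-p_j}\sum_{v\in\mathbb F_2^{p_j}}|f_A(v)|^{T_j-1}\le2^{\ell+1-p_j}.
$$

Use the same sampled positions for both lists. The sums agree unless the changed position is drawn. A union bound over the $T_j$ draws gives

$$
\Pr\nolimits_z[Y_A=y]\le\Pr\nolimits_{z'}[Y_A=y]+\frac{T_j}{2n_j}\,2^{\ell+1-p_j}.
$$

The uniform component gives $\Pr_{z'}[Y_A=y]\ge2^{-p_j-1}$. Also $T_j/n_j\le2/n_1$. Thus

$$
\Pr\nolimits_z[Y_A=y]\le(1+\varepsilon/J)\Pr\nolimits_{z'}[Y_A=y]. \tag{6}
$$

Soundness for $z'$ was not needed.

**Soundness passes to the next level.** Call a level-$(j+1)$ block $A$ *biased* if some nonzero $v\in\mathbb F_2^{p_j}$ satisfies

$$
\frac1F\sum_{r=1}^Ff_{A_r}(v)^{T_j}>\zeta. \tag{7}
$$

Suppose that $A$ is not biased and that all its children are sound. The function $f_A$ is the average of the $f_{A_r}$, and $T_j$ is even. Convexity gives $f_A(v)^{T_j}\le\zeta$ for every nonzero $v\in\mathbb F_2^{p_j}$. Together with (5), it also gives $\Phi_A(p_j,T_j)\le2^{\ell+1}$. Since $T_{j+1}-2\ge(G-1)T_j$,

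$$
\Phi_A(p_j,T_{j+1}-2)\le1+\zeta^{G-2}2^{\ell+1}\le2.
$$

So $A$ is sound.

**Privacy.** Fix any list $z$. For each biased block, fix a vector $v$ satisfying (7). By (4), the average in (2) has mean greater than $\zeta/2$. The block is therefore approved with probability at most $e^{-F\zeta^2/32}$, which is rare. With probability at least $1-\delta$, no biased block is approved. In that case, induction on the level shows that every approved block is sound.

Consider a possible transcript in which all approved blocks are sound for $z$. Each verdict is determined by earlier messages. Under any list, the probability of this transcript is therefore the product of the probabilities of its sent candidates. Changing one record changes at most $J$ factors. By (6), its probability under $z$ is at most $(1+\varepsilon/J)^J\le e^\varepsilon$ times its probability under $z'$. Summing over such transcripts proves (1).

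**Accuracy.** Now let the records follow the parity model, and put $v_*=(\theta,1)$. Then $f_A(v_*)$ has mean $\gamma$, and $f_A(v)$ has mean zero for $v\notin\{0,v_*\}$. A deviation larger than $\eta$ is rare, because $n_1\eta^2\ge\Lambda^2F$. Fix a list with no such deviation.

Since $p_{J-1}\le d$, the vector $v_*$ never occurs in a test. Every average in (2) thus has mean at most $\eta^2/2\le\zeta/32$. It exceeds $\zeta/4$ with probability at most $e^{-F\zeta^2/128}$, which is rare. So all blocks are approved, except with probability $e^{-d}$.

For every level-$J$ block, $f_A(v_*)\ge\gamma_*$. This also holds when $\gamma=1$, because then $f_A(v_*)=1$. Every other nonzero $v$ has $|f_A(v)|\le\gamma_*/3$. By (4), the decoding score divided by $N$ has mean at least $\gamma_*^{T_J}/2$ at $\theta$, and at most $\gamma_*^{T_J}/18$ elsewhere. The probability that any of these scores deviates by $\gamma_*^{T_J}/5$ is at most $2^{d+1}e^{-2D}$. The protocol therefore learns.

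**Resources.** The accumulators use at most $JD$ bits. The counters use $O(J^2\log d)$ bits. Hence $M=O(Jd)$.

For Theorem 1, take $\zeta=1/2$. Then $N=100D$, $\Lambda=O(d+\log(1/\delta))$, $F=O(\Lambda^4)$ and $n_1=O(J2^{d/J}/\varepsilon+\Lambda^6)$. The bound follows from $n=Nn_1F^{J-1}$.

For Theorem 2, take $\zeta=2^{-\lceil d/J^2\rceil}$. Since $\ell+1\le d/J+3$ and $3J^2\le d$, we have $G\le J+3$. Let $J\to\infty$ slowly enough that

$$
J\le\log d,\qquad Jd=o(M),\qquad (J+3)^J\log(2/\gamma)=o(d).
$$

Then $\log N=o(d)$ and $\Lambda=O(d)$. Moreover, $J\log F=O(d/J+J\log d)$ and $\log n_1=O(d/J+\log(d/\gamma))$. Thus $\log n=o(d)$. ∎

### Supplementary Proof 2: Theorem 3

Suppose that $M\le d^2/(6400L^3)$. Append ignored records so that $n=2^L$. Set

$$
k=\Big\lfloor\frac d{200L^2}\Big\rfloor,\qquad g=\Big\lfloor\frac d{2L}\Big\rfloor,\qquad m=k(L+1),\qquad s=2k+3L+10,
$$

$$
\Delta=g+m+3k+4s+3,\qquad \lambda_h=(L-h)\Delta.
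$$

We have $k\ge1$, $g\ge100L$, $\Delta\le g+68kL$, $2s\le30kL$ and $gk\ge d^2/(1600L^3)$. Consequently,

$$
\lambda_0\le d,\qquad gk\ge2M+2s. \tag{8}
$$

Let $P_0$ be the law of a run on independent uniform records in $\mathbb F_2^D$.

**Lemma 1. (Cores):** *Let $Q$ be a random subspace of $\mathbb F_2^D$, and let $\lambda\ge0$. There is a subspace $R\subseteq Q$, determined by $Q$, such that:*

*(a) For every possible value $r$ of $R$ and every subspace $H\supsetneq r$,*
$$
\Pr[H\subseteq Q\mid R=r]\le2^{-\lambda(\dim H-\dim r)}.
$$

*(b) With probability at least $1-2^{-s}$, $R$ lies in a fixed family with at most $2^{s+\lambda j}$ members of each dimension $j$.*

*Proof.* Start with the support $\Omega$ of $Q$. Choose a subspace $r$ of largest dimension such that

$$
\Pr[r\subseteq Q\mid Q\in\Omega]\ge2^{-\lambda\dim r}.
$$

The zero subspace always qualifies. Assign the core $r$ to all members of $\Omega$ that contain it, remove them, and repeat until $\Omega$ is empty. No core is chosen twice, and maximality gives (a).

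For (b), take the cores chosen while $\Pr[Q\in\Omega]\ge2^{-s}$. Each such core of dimension $j$ has probability at least $2^{-s-\lambda j}$. All later cores together have probability less than $2^{-s}$. ∎

**Summaries of intervals.** Arrange the positions as the leaves of a complete binary tree. For a node $I=(a,b]$, let $V_I=(\Pi_b,S_a,S_b)$. At a leaf $t$, let $R_I$ be the span of $z_t$. At a node of height $h\ge1$, let $Q_I$ be the sum of its children's subspaces. Define $R_I$ by applying Lemma 1, with $\lambda=\lambda_h$, to the $P_0$-law of $Q_I$ given $V_I$.

These are now fixed functions of the run, and we use the same functions under other laws of the records.

For a node $I$ of positive height, *bookkeeping on $I$* starts with an empty stack and reads the records of $I$ in order. It has two operations.

- **Read.** Push the span of the new record. Abort if the record lies in the span of the previous stack.
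- **Merge.** Whenever the top two entries belong to siblings with parent $I'\ne I$, replace them by $R_{I'}$. Abort if $\dim R_{I'}>k$.

An abort affects only the bookkeeping, and the protocol continues. Let $E_I$ be the event of no abort. Until an abort, the stack entries are linearly independent subspaces whose span has dimension at most $m$. On $E_I$, the final span is $Q_I$, and $\dim Q_I\le2k$.

All these sums are direct. Tracing a vector $v$ in the span down the tree therefore gives a representation $v=\sum_{t\in I}c_t(v)z_t$, with each $c_t$ linear in $v$.

**Two experiments.** Fix a node $I=(a,b]$, a position $i\in I$, an integer $K\ge1$ and a vector $u\in\mathbb F_2^K$. Put $u_i=u$, and $u_t=0$ for $t\ne i$.

In the *real experiment*, draw a uniform matrix $W\in\mathbb F_2^{K\times D}$. Draw the records of $I$ independently and uniformly subject to $Wz_t=u_t$. If $W$ has rank less than $K$, set them to zero instead. All other records are independent and uniform.

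In the *ideal experiment*, draw the run from $P_0$. On $E_I$, then draw $W$ uniformly subject to

$$
Wv=c_i(v)u\qquad\text{for all }v\in Q_I. \tag{9}
$$

Each experiment returns $(\Pi_b,W)$ on $E_I$, and an abort symbol otherwise.

**Lemma 2. (Simulation):** *If $I$ has height $h\ge1$ and $K+m+k+3s+1\le\lambda_{h-1}$, the outputs of the two experiments are within $3n2^{-s}$ in total variation.*

*Proof.* A *configuration* consists of the current transcript and meter state, together with three items for each stack entry: its subspace, the restriction of $c_i$ to that subspace, and the meter state at the left end of its interval.

After each operation, define the ideal law of (configuration, $W$) as follows. Draw the configuration under $P_0$, and draw $W$ uniformly subject to (9) on the current stack span. After an abort, replace the whole pair by the abort symbol.

The real experiment evolves this pair by Markov kernels, and it starts in the ideal law. It suffices to apply each kernel to the current ideal law and bound the distance to the next ideal law. These distances add.

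*Read.* Fix the configuration. Let $B$ be the stack span, and let $\mathcal W$ be the set of allowed matrices. Consider a pair $(W,z_t)$ with $W\in\mathcal W$ of rank $K$, $z_t\notin B$ and $Wz_t=u_t$. Both ways of sampling give it probability $2^{K-D}/|\mathcal W|$.

In the ideal sampling, $z_t\in B$ has probability at most $2^{m-D}$. Otherwise, $W$ is uniform on a complement of the new span. That complement has dimension at least $D-m$, so rank deficiency has probability at most $2^{K+m-D}$. By (8), the distance is at most $2^{K+m+1-D}\le2^{-s}$. The meter's subsequent step is the same under both laws.

*Merge.* Consider a merge at $I'=(a',b']$. Its threshold is at least $\lambda_{h-1}$. The two laws have the same distribution of configurations, so only the conditional law of $W$ needs comparing.

Under $P_0$, condition on the whole run up to time $a'$, on $V_{I'}$, and on $R_{I'}=r$. Given $(\Pi_{a'},S_{a'})$, the run on $I'$ is independent of the earlier run. Hence Lemma 1(a) still holds for $Q=Q_{I'}$.

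Next condition on there being no abort through this merge, and on the value of $c_i|_r$. There are at most $2^k$ such outcomes. Discard those of conditional probability less than $2^{-k-s}$, at a total cost of at most $2^{-s}$. For each remaining outcome, the new configuration is fixed, and

$$
\Pr[H\subseteq Q]\le2^{k+s-\lambda_{h-1}j}
\qquad\text{if }H\supseteq r\text{ and }\dim H=\dim r+j,\ j\ge1. \tag{10}
$$

Let $B$ now be the span of the rest of the stack. Let $\rho$ be the conditional density of the old matrix with respect to the uniform law satisfying (9) on $B+r$. Then

$$
\rho(W)=\mathbb E_{Q,c_i}\Big[2^{K(\dim Q-\dim r)}\,\mathbf 1\{Wv=c_i(v)u\text{ on }Q\}\Big].
$$

Take two independent copies $(Q,c_i)$ and $(Q',c_i')$, and put

$$
X=\dim\big(Q'\cap(B+Q)\big)-\dim r.
$$

Their constraints are either inconsistent, or hold together with probability $2^{-K(\dim Q+\dim Q'-2\dim r-X)}$. Thus $\mathbb E\rho^2\le\mathbb E\,2^{KX}$.

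If $X=j\ge1$, then $Q'$ contains a subspace $H$ of dimension $\dim r+j$ with $r\subseteq H\subseteq B+Q$. Given $Q$, there are at most $2^{mj}$ choices of $H$. By (10),

$$
\mathbb E\rho^2-1\le2^{k+s}\sum_{j\ge1}2^{(K+m-\lambda_{h-1})j}\le2^{-2s}.
$$

Cauchy–Schwarz bounds the conditional distance by $2^{-s}$. A merge therefore costs at most $2^{1-s}$. There are at most $n$ reads and $n$ merges. ∎

**Lemma 3. (Privacy keeps cores small):** *For every node $I$ of height $1\le h<L$,*

$$
P_0[E_I,\ \dim R_I>k]\le\frac1{32n}.
$$

*Proof.* Write $I=(a,b]$ and $\lambda'=\lambda_h+g$. Call a nonzero subspace $H$ *heavy* for a transcript $\pi$ if

$$
P_0[E_I,\ H\subseteq Q_I\mid\Pi_b=\pi]\ge2^{-\lambda'\dim H}.
$$

On $E_I$, the space $Q_I$ has at most $2^{2kj}$ subspaces of dimension $j$. So each transcript has at most $2^{(\lambda'+2k)j}$ heavy subspaces of dimension $j$, and none of dimension greater than $2k$. Let $\beta$ be the $P_0$-probability that $E_I$ holds and $Q_I$ contains a subspace that is heavy for $\Pi_b$.

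*The attack.* Put $K_0=\lambda'+2k+2$ and $K=K_0+s$. The choice of $\Delta$ makes Lemma 2 applicable. Choose $i\in I$ and $u'\in\mathbb F_2^s$ independently and uniformly, and let $u=(0,u')$. Split $W$ into its first $K_0$ rows $W_0$ and its last $s$ rows $W_1$.

Given $(\Pi_b,W)$, the attacker finds the first heavy subspace $H$, in a fixed order, with $W_0H=0$. It picks a uniform nonzero $v\in H$ and guesses that $u'=W_1v$. If there is no such $H$, it guesses zero.

In the ideal experiment, $W_0$ is uniform subject to $W_0Q_I=0$. Given the run, the probability that it annihilates some heavy $H$ with $H\cap Q_I=0$ is at most

$$
\sum_{j\ge1}2^{(\lambda'+2k-K_0)j}=\tfrac13.
$$

Hence, with probability at least $\beta2^{-2k-1}$, the event $E_I$ holds and the attacker picks a nonzero $v\in Q_I$. Such a vector has $c_t(v)=1$ for at least one $t\in I$. The joint law of the run, $W_0$ and $v$ does not depend on $(i,u')$. Thus $c_i(v)=1$ with conditional probability at least $1/n$, and then (9) makes the guess correct. By Lemma 2, the real attack succeeds with probability at least

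$$
\frac{\beta}{2^{2k+1}n}-3n2^{-s}.
$$

Now replace $z_i$ by zero in the real experiment. Then $(\Pi_b,W)$ is independent of $u'$, so the guess is correct with probability $2^{-s}$. Apply (1) for each fixed value of $W$, $i$, $u'$, the records and the attacker's coins, and then average. The original attack succeeds with probability at most $e2^{-s}+2^{-d}\le4\cdot2^{-s}$. It follows that

$$
\beta\le2^{2k+1}n(3n+4)2^{-s}\le2^{2k+2L+4-s}. \tag{11}
$$

*Counting secret states.* For each transcript, there are at most $2^{2M}$ pairs $(S_a,S_b)$. Each pair has a family of cores from Lemma 1(b). Given the transcript, a subspace of dimension $j\ge1$ that is not heavy lies in $Q_I$, with $E_I$ holding, with probability less than $2^{-\lambda'j}$. Therefore

$$
\begin{aligned}
P_0[E_I,\ \dim R_I>k]
&\le\beta+2^{-s}+2^{2M}\sum_{j>k}2^{s+\lambda_hj-\lambda'j}\\
&\le\beta+2^{-s}+2^{2M+s-gk}.
\end{aligned}
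$$

By (8) and (11), this is at most $2^{2k+2L+5-s}=1/(32n)$. ∎

**Completion of the proof.** Run the bookkeeping on the root under $P_0$. A read causes an abort with total probability at most $n2^{m-D}\le n2^{-s}$. If the first abort is the merge at a node $I$, then $E_I$ holds, since an abort within $I$ would also have aborted the root's bookkeeping. By Lemma 3, the total abort probability is at most $1/32+n2^{-s}$.

Apply Lemma 2 at the root with $K=1$ and $u=0$. In the ideal experiment without an abort, the row $W$ is uniform on a subspace of dimension at least $D-2k$. It equals $(\hat\theta,1)$ with probability at most $2^{2k-D}\le2^{-s}$. In the real experiment, therefore,

$$
\Pr[W=(\hat\theta,1)]\le\tfrac1{32}+5n2^{-s}<0.04.
$$

However, with probability $1/2$ the row has the form $(\theta,1)$. The real records are then exactly independent noiseless parity records for $\theta$. A protocol that learns would make the probability above at least $0.45$, a contradiction. ∎

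### Supplementary Proof 3: Proposition 4

Let $\theta$ be uniform and put $\chi_\theta(z)=(-1)^{\langle(\theta,1),z\rangle}$. A parity record has density $1+\gamma\chi_\theta$ with respect to the uniform law. Let $V_t=(\Pi_t,S_t)$, and take all expectations over runs under $P_0$.

By (1), the best guess of $z_t$ from $\Pi_t$ succeeds with probability at most $e2^{-D}+2^{-d}$. One can guess $S_t$ with probability $2^{-M}$, so

$$
\mathbb E\max_zP_0[z_t=z\mid V_t]\le2^M\big(e2^{-D}+2^{-d}\big).
$$

Parseval's identity then gives

$$
\mathbb E_\theta\,\mathbb E\big(\mathbb E[\chi_\theta(z_t)\mid V_t]\big)^2
\le2\,\mathbb E\sum_zP_0[z_t=z\mid V_t]^2\le5\cdot2^{M-d}.
$$

In hybrid $t$, let the first $t$ records be uniform and the others follow the parity model. Hybrids $t-1$ and $t$ apply the same channel to $(\theta,V_t)$ after step $t$. Their laws of $(\theta,\Pi)$ are therefore within

$$
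\frac\gamma2\,\mathbb E_\theta\,\mathbb E\big|\mathbb E[\chi_\theta(z_t)\mid V_t]\big|\le2\cdot2^{(M-d)/2}
$$

in total variation. In hybrid $n$, the transcript is independent of $\theta$. Learning thus requires $0.9\le2^{-d}+2n2^{(M-d)/2}$, which implies $M\ge d-2\log n-4$. ∎
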